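\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bO}{\mathbb{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\gap}{gap}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Proof of the Steady-state Regret Bound\\
in Online Non-stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We consider the online control of a linear system under adversarial costs,
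with regret measured against the best steady state that an affine controller
can hold. Hebbar, Hutchinson, Alizadeh and Langbort showed that a batched
Follow-the-Perturbed-Leader algorithm has $\cO(\sqrt T)$ expected regret in
this setting. Their proof unrolls the switched dynamics and imports a
stability estimate from online non-convex learning. We give a short,
self-contained proof that needs neither step. It rests on one inequality: the
distance between two points is controlled by their suboptimality for a
linearly perturbed objective, plus second differences of the optimal value.
With this inequality, the cost and the movement of the targets telescope
together. For the same algorithm and parameters, we recover the original bound
and improve its dependence on the state dimension $N$ by a factor of $\sqrt N$.
\end{abstract}

\section{Introduction}

Online non-stochastic control (ONC) brings the worst-case guarantees of online
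learning to systems whose state carries the effect of past decisions
\cite{agarwal2019control}. A learner applies inputs $u_t\in\bR^M$ to the system
\begin{equation}\label{eq:dyn}
    x_{t+1}=Ax_t+Bu_t+w_t,
\end{equation}
with state $x_t\in\bR^N$ and disturbance $w_t$, and pays $f_t(x_t)$ at time
$t$. It sees $f_t$ only after choosing $u_t$, and it is judged by its
\emph{regret}, the excess of its total cost over a benchmark fixed in
hindsight.

Hebbar et al.\ \cite{hebbar2026} take as their benchmark the best steady state
of a strongly stabilizing affine controller. These steady states need not form
a convex set. Their algorithm therefore selects targets by
Follow-the-Perturbed-Leader (FTPL), and holds each target for a batch of time
steps so that switching does not destabilize the system. Their main theorem
\cite[Thm.~8]{hebbar2026} is an explicit $\cO(\sqrt T)$ bound on its expected
regret.

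The proof in \cite{hebbar2026} has three parts. It bounds the regret of the
targets by the analysis of Suggala and Netrapalli \cite{suggala2020}, which
uses two monotonicity lemmas for the oracle, a case split in each coordinate,
and an inequality that bounds the expected movement in terms of itself. It
then quotes from \cite{hebbar2024} a version of that estimate for targets any
number of batches apart. Finally, it expands the state in terms of all earlier
targets and sums the resulting products of closed-loop matrices. It is natural
to ask how much of this the theorem requires.

We show that two elementary lemmas suffice. The first charges the tracking
error to the movement of the targets, through a scalar recursion. The second
concerns a \emph{single, arbitrary} function under a random linear
perturbation. It shows that, up to a small error, the distance to the next
target is paid for by that target's suboptimality for the current objective.
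This suboptimality is exactly the term that the usual be-the-leader argument
discards. When it is kept, the regret telescopes and no separate stability
estimate is needed. Both lemmas are proved here in full.

\subsection{Other related literature}

The be-the-leader argument and the device of shifting the noise are taken from
Kalai and Vempala \cite{kalai2005}. Agarwal, Gonen and Hazan
\cite{agarwal2019games} extended FTPL to non-convex Lipschitz costs by shifting
exponential noise one coordinate at a time, as we also do, and
\cite{suggala2020} obtained the $\sqrt T$ rate in all dimensions. Both papers
follow the \emph{minimizer} as the noise shifts, and their estimates are
adapted or reused in later work \cite{block2023,charikar2026}. We follow only
the \emph{optimal value}, so approximate minimizers need no separate treatment.

The optimal value is a standard potential for linear costs
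\cite{abernethy2014}. Hazan \cite[Thm.~14.2]{hazanbook} uses it for non-convex
costs, comparing an additional cost with an increase in the noise variance.
That theorem concerns a problem without a state, whereas here movement must be
charged as well. Keeping the slack in the be-the-leader argument is familiar
from McMahan's strong FTRL lemma \cite{mcmahan2017}. Bounding the spread of
approximate subgradients by a symmetric second difference is the classical
step behind \v{S}mulian's differentiability criterion; see \cite{phelps1993}.

On the control side, charging the tracking error to movement is also well
established \cite{anava2015,agarwal2019control}. Xu \cite{xu2026} gives a
general reduction of this kind by summing a one-step error inequality, and our
Lemma~\ref{lem:track} is such an argument for batches. Our contribution is to
combine these ideas, through Lemma~\ref{lem:growth} and
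inequality~\eqref{eq:step}, into a direct proof of the theorem of
\cite{hebbar2026}.

\subsection{Paper Roadmap}

Sections~\ref{sec:setup} and~\ref{sec:algo} recall the problem and the
algorithm. Section~\ref{sec:regret} states the theorem and outlines the
argument, and Appendices~\ref{app:lemmas} and~\ref{app:proof} contain the whole
proof. Appendix~\ref{app:constants}, which the proof does not use, explains how
two constants in the original statement have to be read.

\section{Problem Setup}\label{sec:setup}

The setting is that of \cite[Thm.~8]{hebbar2026}. The matrices $A,B$ are known
and $w_t=0$ for all $t$; see \cite[App.~A]{hebbar2026} for the reduction to
this case. The costs $f_1,\dots,f_T$ are fixed before play, and all of $f_t$ is
revealed once $u_t$ is chosen. We write $\|\cdot\|$ for the Euclidean and
spectral norms, and $e_1,\dots,e_N$ for the standard basis of $\bR^N$.

\subsection{Notion of Regret}

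\begin{defn}[Strongly stabilizing gains]
For $\kappa\ge1$ and $\gamma\in(0,1]$, let $\cK$ be the set of gains $K$ such
that $A-BK=P^{-1}JP$ for some $P,J$ with $\|J\|\le1-\gamma$ and
$\|P\|\|P^{-1}\|\le\kappa$.
\end{defn}

Every $K\in\cK$ thus satisfies
\begin{equation}\label{eq:decay}
    \|(A-BK)^h\|\le\kappa(1-\gamma)^h,\qquad h\ge0 .
\end{equation}
Given a set $\cU\subseteq\bR^M$ of offsets, the controllers $u=-Kx+v$ have the
steady states
\[
    \cZ\triangleq\{(I-A+BK)^{-1}Bv:\ K\in\cK,\ v\in\cU\}.
\]
We take $\cZ$ to be non-empty, and define the regret as
\[
    \cR_\cZ(T)\triangleq\sum_{t=1}^T f_t(x_t)-\inf_{z\in\cZ}\sum_{t=1}^T f_t(z).
\]

\subsection{Assumptions}

\begin{assum}[Bounded offsets]\label{ass:U}
$\|v\|\le U$ for every $v\in\cU$.
\end{assum}

Writing a steady state as $\sum_{h\ge0}(A-BK)^hBv$ and using \eqref{eq:decay},
we get
\begin{equation}\label{eq:R}
    \|z\|\le R\triangleq\frac{\kappa}{\gamma}\|B\|U\qquad\text{for all }z\in\cZ .
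\end{equation}
As in \cite{hebbar2026}, let $\bar D\triangleq\max\{D_x,R\}$, where $D_x$ is
the bound on the state from Lemma~\ref{lem:bounded} below.

\begin{assum}[Lipschitz costs]\label{ass:L}
Each $f_t$ is $L$-Lipschitz on the ball $\{x:\|x\|\le\bar D\}$.
\end{assum}

We do not need $\cU$ or the costs to be convex.

\begin{remark}[The constant $L$]\label{rem:L}
The gradient bound on a ball of radius $D$ is written as $LD$ in
\cite[Assumption~5]{hebbar2026}, but the proof there uses $L$ itself as the
Lipschitz constant \cite[Eq.~(12)]{hebbar2026}. We follow the latter usage.
Appendix~\ref{app:constants} shows that the stated constant requires it, and
gives the $\cO(\sqrt T)$ bound that holds under the former.
\end{remark}

\section{Online Control Algorithm}\label{sec:algo}

Algorithm~\ref{alg} is the method of \cite{hebbar2026}. Its batch size
is\footnote{If $\gamma=1$, we take $H=1$ and read $\ln(2\kappa)/\ln(1-\gamma)$
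as $0$ elsewhere.}
\begin{equation}\label{eq:H}
    H=\left\lceil\frac{\ln(2\kappa)}{-\ln(1-\gamma)}\right\rceil,
    \quad\text{so that}\quad \kappa(1-\gamma)^H\le\frac12 .
\end{equation}
There are $N_H\triangleq\lceil T/H\rceil$ batches
$I_n\triangleq\{t\le T:(n-1)H<t\le nH\}$, the last of which may be short. For a
noise vector $\sigma\in\bR^N$, the batch costs and the perturbed objectives are
\[
    F_n(z)\triangleq\sum_{t\in I_n}f_t(z),\qquad
    G_n(z)\triangleq\langle\sigma,z\rangle+\sum_{k<n}F_k(z).
\]

\begin{defn}[Approximate oracle]
$\bO_\epsilon(G,\cZ)$ returns any $z\in\cZ$ with
$G(z)\le\inf_\cZ G+\epsilon$.
\end{defn}

\begin{algorithm}[h]
\caption{Batched FTPL \cite{hebbar2026}}\label{alg}
\begin{algorithmic}[1]
    \REQUIRE $H,\eta,\epsilon,x_1$
    \STATE Draw $\sigma_1,\dots,\sigma_N$ i.i.d.\ exponential with rate $\eta$
    \FOR{$n=1,\dots,N_H$}
        \STATE Set the target $z^n=\bO_\epsilon(G_n,\cZ)$
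        \STATE Choose $(K^n,v^n)\in\cK\times\cU$ with steady state $z^n$
        \STATE Apply $u_t=-K^nx_t+v^n$ for each $t\in I_n$
    \ENDFOR
\end{algorithmic}
\end{algorithm}

For the analysis we define $z^{N_H+1}$ by one more oracle call, and write
$\delta_n\triangleq\|z^{n+1}-z^n\|$ for the movement of the target. By
\eqref{eq:H}, a full batch at least halves the distance from the state to the
target. This has the following consequence, proved in
Appendix~\ref{app:lemmas}.

\begin{lem}[Bounded state]\label{lem:bounded}
For any targets in $\cZ$ and all $t\le T$,
\[
    \|x_t\|\le D_x\triangleq R+\kappa(\|x_1\|+4R).
\]
\end{lem}

\section{Regret Result}\label{sec:regret}

We state the guarantee in terms of the constants
\[
    C\triangleq1-\frac{\ln(2\kappa)}{\ln(1-\gamma)}+\frac{8\kappa^3}{\gamma^2},
    \qquad
    \lambda\triangleq L\Big(H+\frac{2\kappa}{\gamma}\Big),
\]
and $c_0\triangleq2\kappa L(\|x_1\|+R)/\gamma$, none of which depends on $T$.

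\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:U} and~\ref{ass:L}, for every $\eta>0$ and
$\epsilon\ge0$, Algorithm~\ref{alg} with the batch size \eqref{eq:H} satisfies
\begin{equation}\label{eq:general}
\begin{split}
    \bE[\cR_\cZ(T)]\le{}&\frac{(1+\sqrt2)\sqrt N R}{\eta}
        +2\eta N^{3/2}R\lambda^2N_H\\
        &+2\epsilon N_H+c_0 .
\end{split}
\end{equation}
In particular, if $\eta=(5L\sqrt{2NTC})^{-1}$ and $\epsilon\in\cO(1/T)$, then
\begin{align}
    \bE[\cR_\cZ(T)]&\le13\sqrt N\,LR\sqrt{2NTC}+\cO(1)\label{eq:new}\\
                   &\le10NL\bar D\sqrt{2NTC}+\cO(1).\label{eq:old}
\end{align}
\end{thm}

\begin{proof}(Sketch; the details are in Appendix~\ref{app:proof}.)
We compare the states of batch $n$ with the \emph{next} target. By
Lemma~\ref{lem:track}, the learner's total cost is at most
$c_0+\sum_n\big(F_n(z^{n+1})+\lambda\delta_n\big)$. Let $V_n=\inf_\cZ G_n$.
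Lemma~\ref{lem:growth} gives
\[
    \lambda\delta_n\le G_n(z^{n+1})-V_n+\epsilon+W_n,
\]
with an error $W_n$ of mean $\cO(\eta)$. Adding $F_n(z^{n+1})$ turns
$G_n(z^{n+1})$ into $G_{n+1}(z^{n+1})\le V_{n+1}+\epsilon$, and the sum over
$n$ telescopes.
\end{proof}

Inequality \eqref{eq:old} is \cite[Thm.~8]{hebbar2026}, with the same $H$,
$\eta$ and $\epsilon$. Inequality \eqref{eq:new} lowers its dependence on the
dimension from $N^{3/2}$ to $N$. The general bound \eqref{eq:general} also
shows that an accuracy of $\epsilon\in\cO(T^{-1/2})$ is enough for the
$\sqrt T$ rate.

The value of $D_x$ is left unspecified in \cite{hebbar2026}, and our proof
works with any valid bound on the state. The choice matters only in passing
from \eqref{eq:new} to \eqref{eq:old}. That step is valid for every choice when
$N\ge2$, and whenever $\bar D\ge1.3R$ when $N=1$. Appendix~\ref{app:constants}
shows that some such margin is necessary when $N=1$.

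\section{Conclusion}

We derived the steady-state regret bound of \cite{hebbar2026} from a scalar
recursion, a second-difference inequality and a telescoping sum. The dynamics
and the Lipschitz constant serve only to set the price $\lambda$ of movement
and the initial cost $c_0$. The noise enters only through its size and its
insensitivity to small shifts. This separation may help with the richer
benchmarks proposed in \cite{hebbar2026}, such as the steady states of dynamic
controllers.

\appendix

\subsection{Two Helpful Lemmas}\label{app:lemmas}

The first lemma is deterministic, and we prove it together with
Lemma~\ref{lem:bounded}. Sums over $n$ run from $1$ to $N_H$.

\begin{lem}[Tracking]\label{lem:track}
For any targets in $\cZ$,
\[
    \sum_{n}\sum_{t\in I_n}\|x_t-z^n\|
    \le\frac{2\kappa}{\gamma}\Big(\|x_1\|+R+\sum_{n}\delta_n\Big).
\]
\end{lem}

\begin{proof}
Let $d_n=\|x_{(n-1)H+1}-z^n\|$, so that $d_1\le\|x_1\|+R$. For $t\in I_n$ we
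have $x_{t+1}-z^n=(A-BK^n)(x_t-z^n)$. Hence \eqref{eq:decay} gives, for
$0\le h\le|I_n|$,
\begin{equation}\label{eq:within}
    \|x_{(n-1)H+1+h}-z^n\|\le\kappa(1-\gamma)^h d_n .
\end{equation}
Batch $n$ therefore contributes at most $\kappa d_n/\gamma$. For $n<N_H$,
taking $h=H$ and using \eqref{eq:H} gives $d_{n+1}\le d_n/2+\delta_n$. Summing
this recursion yields $\sum_nd_n\le2d_1+2\sum_n\delta_n$, which proves
Lemma~\ref{lem:track}. Since $\delta_n\le2R$, the recursion also gives
$d_n\le\|x_1\|+4R$ by induction, and Lemma~\ref{lem:bounded} follows from
\eqref{eq:within} and \eqref{eq:R}.
\end{proof}

The second lemma uses nothing about $\cZ$ except \eqref{eq:R}.

\begin{lem}[Suboptimality pays for distance]\label{lem:growth}
Let $g:\cZ\to\bR$ be a fixed function that is bounded below, let $\sigma$ be as
in Algorithm~\ref{alg}, and put
\begin{align*}
    V(s)&=\inf_{z\in\cZ}\{g(z)+\langle s,z\rangle\},\qquad s\in\bR^N,\\
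    \gap(z)&=g(z)+\langle\sigma,z\rangle-V(\sigma).
\end{align*}
For every $\lambda>0$ there is a random variable $W$ with
$\bE[W]\le2\eta N^{3/2}R\lambda^2$ such that, simultaneously for all
$a,b\in\cZ$,
\begin{equation}\label{eq:growth}
    \lambda\|a-b\|\le\gap(a)+\gap(b)+W .
\end{equation}
\end{lem}

\begin{proof}
As an infimum of affine functions with slopes in $\cZ$, the function $V$ is
concave and $R$-Lipschitz. Let $c=\lambda\sqrt N$, define the second
differences
\[
    \Delta_i=2V(\sigma)-V(\sigma-ce_i)-V(\sigma+ce_i)\ge0,
\]
and set $W=N^{-1/2}\sum_i\Delta_i$. Testing the two shifted infima at $a$ and
at $b$ gives
\begin{align*}
    V(\sigma-ce_i)&\le V(\sigma)+\gap(a)-ca_i,\\
    V(\sigma+ce_i)&\le V(\sigma)+\gap(b)+cb_i .
\end{align*}
Adding these, and doing the same with $a$ and $b$ exchanged, we find
\[
    c\,|a_i-b_i|\le\gap(a)+\gap(b)+\Delta_i .
\]
Taking Euclidean norms over $i$ gives
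$c\|a-b\|\le\sqrt N(\gap(a)+\gap(b))+\sum_i\Delta_i$, which is
\eqref{eq:growth}.

To bound the mean, write $\Delta_i=\varphi(\sigma)-\varphi(\sigma+ce_i)$, where
$\varphi(s)=V(s)-V(s-ce_i)$ takes values in $[-cR,cR]$. By memorylessness,
$\sigma+ce_i$ has the law of $\sigma$ conditioned on $\sigma_i\ge c$. The two
laws are thus at total variation distance $\Pr(\sigma_i<c)\le\eta c$. Hence
$\bE[\Delta_i]\le2cR\cdot\eta c=2\eta NR\lambda^2$, and the bound on $\bE[W]$
follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\textbf{From states to targets:}
All states and targets lie in the ball of radius $\bar D$. So for $t\in I_n$,
\[
    f_t(x_t)\le f_t(z^{n+1})+L\delta_n+L\|x_t-z^n\| .
\]
Summing over $t$ and applying Lemma~\ref{lem:track}, we obtain
\begin{equation}\label{eq:reduce}
    \sum_{t=1}^Tf_t(x_t)\le c_0+\sum_n\big(F_n(z^{n+1})+\lambda\delta_n\big).
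\end{equation}

\textbf{Telescoping:}
Let $V_n=\inf_\cZ G_n$. Apply Lemma~\ref{lem:growth} to $g=\sum_{k<n}F_k$,
which does not depend on $\sigma$, and call the resulting variable $W_n$. Take
$a=z^n$, whose gap is at most $\epsilon$, and $b=z^{n+1}$. Since
$F_n+G_n=G_{n+1}$,
\begin{equation}\label{eq:step}
\begin{split}
    F_n(z^{n+1})+\lambda\delta_n
    &\le G_{n+1}(z^{n+1})-V_n+\epsilon+W_n\\
    &\le V_{n+1}-V_n+2\epsilon+W_n .
\end{split}
\end{equation}
For any fixed $z\in\cZ$, the differences $V_{n+1}-V_n$ add up to
\[
    V_{N_H+1}-V_1\le\sum_{t=1}^Tf_t(z)+\langle\sigma,z\rangle+R\|\sigma\| .
\]
Because $\bE[\sigma_i]=1/\eta$ and $\bE[\sigma_i^2]=2/\eta^2$, we have
$\bE\langle\sigma,z\rangle\le\sqrt NR/\eta$ and
$\bE\|\sigma\|\le\sqrt{2N}/\eta$. Substituting \eqref{eq:step} into
\eqref{eq:reduce}, taking expectations, and then taking the infimum over $z$
proves \eqref{eq:general}.

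\textbf{Substituting the parameters:}
Since $H$, $\kappa$ and $1/\gamma$ are all at least $1$,
\[
    (H+2\kappa/\gamma)^2\le H(H+8\kappa^2/\gamma^2)\le HC ,
\]
and so $\lambda^2N_H\le L^2C(T+H)$. For the stated $\eta$, the first two terms
of \eqref{eq:general} therefore total at most
\[
    \Big(5(1+\sqrt2)+\tfrac15\Big)\sqrt N\,LR\sqrt{2NTC}+\cO(1).
\]
The bracket is less than $13$, and the other two terms are $\cO(1)$. This
proves \eqref{eq:new}. Finally, \eqref{eq:old} needs only
$13R\le10\sqrt N\bar D$. This holds because $\bar D\ge D_x\ge5R$, and for
$N\ge2$ it already follows from $\bar D\ge R$. \hfill$\square$

\subsection{On the Constants $L$ and $D_x$}\label{app:constants}

Both examples below use the scalar system $A=1/2$, $B=1$, with $\kappa=1$,
$\gamma=1/2$, $\cU=[-R/2,R/2]$ and $x_1=-R$. Here $\cZ=[-R,R]$, $H=1$, $C=34$
and $|x_t|\le R$, while Lemma~\ref{lem:bounded} gives $D_x=6R$.

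\textbf{The constant $L$:}
Suppose, in the general setting, that $\|\nabla f_t\|\le\ell\bar D$ on the ball
of radius $\bar D$. Then Theorem~\ref{thm:main} applies with $L=\ell\bar D$. If
$\eta$ is instead tuned with $\ell$ in place of $L$, then \eqref{eq:general}
still gives
\[
    \bE[\cR_\cZ(T)]\le\big(13+\bar D^2/5\big)\sqrt N\,\ell R\sqrt{2NTC}+\cO(1).
\]
However, $\ell$ cannot replace $L$ in \eqref{eq:old}. In the scalar system take
$f_t(x)=\xi_t\ell Rx$, with independent uniform signs $\xi_t$. As $x_t$ is
independent of $\xi_t$, the regret averaged over the signs is
$\ell R^2\,\bE|\sum_t\xi_t|\ge\ell R^2\sqrt{T/3}$. For large $R$, this exceeds
$10\ell\bar D\sqrt{2TC}\le60\ell R\sqrt{68T}$ by a multiple of $\sqrt T$.

\textbf{The constant $D_x$ when $N=1$:}
We show that \eqref{eq:old} can fail with $\bar D=R$. Let $8$ divide $T$, and
use an exact oracle and the stated $\eta$. Let $f_t(x)=Ls_tx$, where $s_t$
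repeats $(-1,-1,1,1)$ up to time $T/2$ and equals $-1$ afterwards. The best
steady state is $R$, which costs zero over the first half. Almost surely all
targets are $\pm R$, which forces $x_{t+1}=(x_t+z^t)/2$.

If $\sigma>2L$, the state stays at $-R$ during the first half, at zero total
cost. If $\sigma<L$, it converges geometrically to the cycle
$\frac{R}{15}(13,-1,7,11)$, and if $L<\sigma<2L$, to the cycle
$\frac{R}{15}(-7,-11,-13,1)$. Each cycle costs $2LR/5$ per period, so the first
half contributes $\eta L^2RT/10+\cO(1)$ to the expected regret. In the second
half every step has non-negative regret, and the target stays at $-R$ for at
least $\min\{\sigma/L,T/2\}$ steps. In expectation this contributes at least
$2R/\eta-\cO(1)=10LR\sqrt{2TC}-\cO(1)$. The total exceeds $10LR\sqrt{2TC}$ by a
multiple of $\sqrt T$.

\end{document}
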